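\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gs}{\Gamma^{\star}}
\newcommand{\Gl}{\Gamma^{\mathrm{lin}}}
\allowdisplaybreaks

\title{Online Robust Control with Regular Convex Penalties:\\ The Exact Worst-Case Price of Linear Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much disturbance attenuation is lost when a linear dynamical system with non-quadratic costs is controlled by a linear policy. The system starts at rest, the disturbances are arbitrary within a ball, and the controller previews $N$ of them. Each stage cost is positive definite and is a weighted sum of copies of a convex penalty $\phi$ applied to linear outputs. We assume that $\phi$ is regular: it grows at most quadratically and has a positive definite, not necessarily quadratic, second-order limit at the origin. For every such $\phi$ and every $N$, we show that the worst ratio, over all systems, of the best linear disturbance gain to the best nonlinear gain equals a Gaussian index $\tau(\phi)$. The upper bound comes from an $\mathcal H_\infty$ design with suitably chosen weights. For stabilizable systems with uniformly conditioned costs, an online linear policy approaches this bound as its cost preview grows. The lower bound is approached by time-invariant systems of growing dimension. The index is one exactly when $\phi$ lies below a quadratic form that matches it to second order at the origin. It is asymptotic to $2\ln d$ for the squared $\ell_1$ norm on $\R^d$. It equals $1+2(d-1)/\pi$ for the squared $\ell_\infty$ norm, the largest value among squared norms.
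\end{abstract}

\section{Introduction}

Feedback design under uncertainty relies heavily on linear policies. In \emph{robust control} with quadratic costs this is justified by a theorem: nonlinear controllers cannot improve the worst-case energy gain of a linear system \cite{KP,DGKF}. In \emph{online control} the costs are general convex functions, but linear policies remain the standard benchmark. A typical guarantee bounds the regret against the best linear state feedback or disturbance-action policy \cite{ABHKS,SSH}.

Such a guarantee is only as good as its benchmark. Muthirayan, Kalathil and Khargonekar \cite{MKK} pointed out that linear policies need not be optimal once the costs are not quadratic, so that small regret need not mean small cost. They turned to an absolute measure, the \emph{disturbance gain}, which is the worst ratio of total cost to disturbance energy. They bounded this gain for a receding horizon controller with limited preview.

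Their objection to the linear benchmark was qualitative, and it leaves two questions. \emph{For which cost functions are linear policies optimal for the disturbance gain? When they are not, exactly how much can be lost?} A small loss would mean that linear synthesis is an adequate substitute for a nonlinear dynamic game. A large loss would mean that the benchmark itself has to change.

In this work we answer both questions for costs built from a regular convex penalty. The penalty may be nonsmooth, asymmetric and non-homogeneous. The answer is one number that depends on the penalty alone.

\subsection{Main Contribution}

We consider systems that start at rest, with bounded disturbances and positive definite costs $c_t(x,u)=\sum_i\lambda_{t,i}\phi(C_{t,i}x+D_{t,i}u)$. The penalty $\phi$ is convex, grows at most quadratically, and has a positive definite limit $\phi_0(y)=\lim_{\theta\downarrow0}\phi(\theta y)/\theta^2$. With $\phi^\#(y)=\sup_{\theta>0}\phi(\theta y)/\theta^2$, we define
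\[
\tau(\phi)=\sup\frac{\sum_j\phi^\#(\E[g_jZ])}{\E\,\phi_0(Z)},
\]
where the $g_j$ are independent standard Gaussian variables and $Z$ is a random vector. Let $\Gs_N$ and $\Gl_N$ be the best gains of arbitrary and of linear policies with disturbance preview $N$. We prove that
\[
\Gs_N\le\Gl_N\le\tau(\phi)\,\Gs_N
\]
for every system and horizon, and that \emph{for each $\phi$ and each $N$ no smaller constant is valid}. Sharpness holds already for time-invariant systems and costs, with no restriction on the dimension.

For stabilizable systems with uniformly conditioned costs, we give an online linear policy whose gain is at most $\tau(\phi)(1+O(H^{-1/2}))\Gs_N$ with cost preview $H+N+1$. For time-invariant costs, we show that $\tau(\phi)$ is also the exact worst-case loss of the disturbance-action benchmark as its memory grows. Finally, we characterize the penalties with $\tau(\phi)=1$ and compute the index for common penalties (Table~\ref{tab}).

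\subsection{Comparison to Relevant Literature}

The result of \cite{MKK} compares a receding horizon controller with an oracle, and it permits non-convex costs. We compare two policy classes with the same disturbance information, so neither result contains the other.

The closest control result is the optimality of linear controllers for quadratic costs \cite{KP,DGKF}, which corresponds to $\tau=1$. For the peak-to-peak gain, differentiable controllers do not help \cite{DS}, while nonsmooth ones can \cite{St}. We are not aware of a published sharp comparison for the energy gain with non-quadratic costs.

The closest mathematical result is Maurey's extension theorem \cite{Mau}. If $\phi$ is a squared norm, then $\tau(\phi)$ is the squared Gaussian type 2 constant of the dual norm. If causality is also dropped, our upper bound is the dual form of his theorem. Qualitative converses in that static setting appear in \cite{MP,CN}. Our upper bound adds causality and general penalties. Our lower bound uses causality to obtain the exact constant.

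We also use three known ideas: statistical linearization \cite{Boo}, Burkholder's method for turning martingale inequalities into online strategies \cite{Bur,FRS}, and the averaging of staggered plans \cite{LLWA}.

\subsection{Notations}

We write $a_{s:t}=(a_s,\dots,a_t)$, and use $[s,t]$ for a range of integer indices. The norm $\norm{\cdot}$ is Euclidean, so that $\norm{w}^2=\sum_t\norm{w_t}^2$ for a sequence. For matrices it is the induced norm. We write $P\succ0$ for a symmetric positive definite matrix and $f^*$ for the convex conjugate of $f$. The letter $g$ denotes a standard Gaussian vector. The letter $C$, without a subscript, denotes a finite constant that may change between lines.

\section{Problem Preliminaries}

We consider the known system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,
\end{equation}
with $x_t,w_t\in\R^n$, $u_t\in\R^m$ and total cost $J=\sum_{t=1}^Tc_t(x_t,u_t)$. We set $w_t=0$ outside $[1,T]$.

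\begin{assumption}[Disturbance]\label{as:w}
The admissible disturbances are all sequences with $\norm{w_t}\le1$ for every $t$.
\end{assumption}
Any other radius reduces to this one by scaling. For $\theta>0$ let $\phi_\theta(y)=\phi(\theta y)/\theta^2$.

\begin{assumption}[Cost]\label{as:c}
(i) The penalty $\phi:\R^d\to\R$ is \emph{regular}: it is convex, $0\le\phi(y)\le\overline\kappa\norm{y}^2$ for some $\overline\kappa$, and $\phi_0(y)=\lim_{\theta\downarrow0}\phi_\theta(y)$ exists and is positive for $y\ne0$.
(ii) The costs are \emph{generated by $\phi$}: each is a finite sum
\[
c_t(x,u)=\sum_i\lambda_{t,i}\,\phi(C_{t,i}x+D_{t,i}u),\qquad\lambda_{t,i}>0,
\]
and $c_t(x,u)>0$ for $(x,u)\ne0$.
\end{assumption}

A policy with preview $N\ge0$ is a sequence of Borel maps $u_t=\pi_t(w_{1:t+N-1})$. The case $N=0$ is state feedback with memory. The policy is \emph{linear} if every $\pi_t$ is linear. Its disturbance gain is
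\[
\Gamma(\pi)=\inf\{\Gamma\geq 0:\ J(\pi;w)\le\Gamma\norm{w}^2\text{ for all admissible }w\}.
\]
We denote by $\Gs_N$ the infimum of $\Gamma(\pi)$ over all policies with preview $N$, and by $\Gl_N$ the infimum over the linear ones. In both infima the policy may depend on the whole cost sequence. An \emph{online} policy with cost preview $N_c$ may use only $c_{1:t+N_c-1}$ to construct $\pi_t$.

Let $\phi^\#=\sup_{\theta>0}\phi_\theta$, and let $c_t^\#$ be $c_t$ with $\phi$ replaced by $\phi^\#$. The functions $\phi_0$ and $\phi^\#$ are convex and positively homogeneous of degree two, and $\max(\phi,\phi_0)\le\phi^\#\le\overline\kappa\norm{\cdot}^2$. A quadratic form that dominates $\phi$ also dominates $\phi^\#$.

By convexity, $\phi_\theta\to\phi_0$ uniformly on bounded sets. Thus $\phi$ has a quadratic lower bound near the origin, and convexity extends it to
\begin{equation}\label{eq:low}
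\phi(y)\ge\underline\kappa\min(\norm{y}^2,\norm{y})\qquad\text{for some }\underline\kappa>0 .
\end{equation}
A convex $f$ with $0\le f\le\overline\kappa\norm{\cdot}^2$ has subgradients of norm at most $4\overline\kappa\norm{y}$ at $y$. Hence, for every $\theta\ge0$,
\begin{equation}\label{eq:lip}
|\phi_\theta(y)-\phi_\theta(y')|\le4\overline\kappa\,(\norm{y}+\norm{y'})\,\norm{y-y'}.
\end{equation}

\subsection{The Gaussian Index and the Classical $\mathcal H_\infty$ Problem}

The index $\tau=\tau(\phi)$ is the least constant such that
\begin{equation}\label{eq:tau}
\sum_{j=1}^k\phi^\#\big(\E[g_jZ]\big)\le\tau\,\E\,\phi_0(Z)
\end{equation}
for every $k$, every standard Gaussian $g\in\R^k$, and every square integrable $Z\in\R^d$ on the same probability space.

For a quadratic penalty, \eqref{eq:tau} with $\tau=1$ is Bessel's inequality, and minimizing the gain is the finite horizon $\mathcal H_\infty$ problem. In general, Bessel's inequality gives $\tau\le\overline\kappa/\min_{\norm{y}=1}\phi_0(y)<\infty$. The choices $Z=\pm g_1y$ give $\tau\ge1$.

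\section{Related Works}

\emph{Online Robust Control}: Sublinear regret against linear policies with adversarial convex costs was obtained in \cite{ABHKS,SSH}. The work \cite{Xu} studies regret against general policy classes. For quadratic costs, \cite{GASH} shows that disturbance-action policies approximate the policy with the optimal competitive ratio. Corollary~\ref{cor:dac} below addresses the corresponding question for the disturbance gain with non-quadratic costs.

\emph{Linear versus Nonlinear Decisions}: Linear policies are optimal in regret-optimal LQR control \cite{SGLH} and in a class of distributionally robust linear quadratic problems \cite{TIKK}. In two-stage robust linear programming, affine policies can lose roughly the square root of the number of constraints \cite{BG}. Least favorable Gaussian priors are used in \cite{JN} to prove the near-optimality of linear estimators. Explicit nonlinear $\mathcal H_\infty$ controllers for certain compatible non-quadratic costs are given in \cite{HGH}.

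\emph{Receding Horizon Control}: Disturbance gain bounds for general costs with preview are given in \cite{MKK,MK}. For quadratic costs, \cite{LS} shows that the $\mathcal H_\infty$ preview controller approaches the non-causal performance as the preview grows. These works measure the value of information rather than the value of nonlinearity.

\section{Online Robust Control: Algorithm and Main Result}

We first describe the online policy $\pi_{\mathrm{av}}$. It requires one more assumption.

\begin{assumption}[System]\label{as:s}
A matrix $K_0$ is known such that $A+BK_0$ is Schur stable. There are $\underline\alpha,\overline\alpha>0$ with $\underline\alpha\norm{(x,u)}^2\le c_t^\#(x,u)\le\overline\alpha\norm{(x,u)}^2$ for all $t,x,u$.
\end{assumption}
The cost bounds hold automatically for a time-invariant cost. We put
\[
\beta=\underline\alpha/\overline\alpha,\qquad
C_0=\norm{[A\ B]}\sqrt{1+\norm{K_0}^2}\,\sum_{i\ge0}\norm{(A+BK_0)^i}.
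\]

Fix $H\ge1$. For $s\in[2-H,T]$ let
\[
\mathcal I_s=[s,s+H-1]\cap[1,T],\qquad\mathcal T_s=[s-N,s+H]\cap[1,T].
\]
Plan $s$ simulates \eqref{eq:sys} on $\mathcal T_s$ from the zero state, keeping only the disturbances in $\mathcal I_s$. It uses a linear policy with preview $N$ that minimizes
\begin{equation}\label{eq:plan}
\max\Big\{\sum_{t\in\mathcal T_s}c_t^\#(x_t^s,u_t^s):\ \sum_{t\in\mathcal I_s}\norm{w_t}^2=1\Big\}.
\end{equation}
This objective is convex, continuous and coercive in the coefficients of the policy, so a minimizer exists. We set $(x^s_t,u^s_t)=0$ for $t\notin\mathcal T_s$. The policy $\pi_{\mathrm{av}}$ tracks the average of the plans, as described in Algorithm~\ref{alg}. It is linear in the disturbances, uses cost preview $H+N+1$, and does not need to know $\Gs_N$ or $\tau$.

\begin{algorithm}[h]
\caption{Averaged Linear Control with Preview ($\pi_{\mathrm{av}}$)}\label{alg}
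\begin{algorithmic}[1]
\STATE \textbf{Input}: $N,H,K_0$
\FOR{$t=1,\dots,T$}
\STATE For each $s$ with $\min\mathcal T_s=t$, read the costs on $\mathcal T_s$ and minimize \eqref{eq:plan}
\STATE Evaluate $(x^s_t,u^s_t)$ for each $s$ with $t\in\mathcal T_s$
\STATE Set $(\bar x_t,\bar u_t)=\frac1H\sum_s(x^s_t,u^s_t)$
\STATE Apply $u_t=\bar u_t+K_0(x_t-\bar x_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:w} holds. Let $\phi$ be regular and let $N\ge0$.
\begin{enumerate}
\item[(i)] For every $A,B,T$ and all costs generated by $\phi$, $\ \Gs_N\le\Gl_N\le\tau(\phi)\,\Gs_N$.
\item[(ii)] For every $0<\tau'<\tau(\phi)$ there are a system \eqref{eq:sys} with $A$ nilpotent and a time-invariant cost generated by $\phi$ such that $\Gs_N\le1$ for all $T$, while $\Gl_N\ge\tau'$ for all sufficiently large $T$.
\item[(iii)] If the costs are generated by $\phi$ and Assumption~\ref{as:s} holds, then for all $H$ and $T$,
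\[
\Gamma(\pi_{\mathrm{av}})\le\tau(\phi)\Big(1+\frac{C_0}{\sqrt{\beta H}}\Big)^2\,\Gs_N .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:one}
Let $\phi$ be regular and $N\ge0$. Under Assumption~\ref{as:w}, $\Gl_N=\Gs_N$ for all systems, horizons and costs generated by $\phi$ if and only if $\phi_0$ is a quadratic form and $\phi\le\phi_0$.
\end{corollary}

The second corollary concerns the disturbance-action policies of \cite{ABHKS},
\begin{equation}\label{eq:dac}
u_t=K_0x_t+\sum_{i=1}^HM_iw_{t-i}.
\end{equation}
For a time-invariant cost and $N=0$, let $\Gamma_\infty=\sup_T\Gs_0$.

\begin{corollary}\label{cor:dac}
(i) Under Assumptions~\ref{as:w}--\ref{as:s} with a time-invariant cost, for every $H$ there is a policy \eqref{eq:dac}, independent of $T$, with gain at most $\tau(\phi)(1+C_0/\sqrt{\beta H})^2\Gamma_\infty$. Hence an algorithm with regret at most $\mathrm{Reg}_T$ against a class containing this policy satisfies
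\[
J\le\tau(\phi)\big(1+C_0/\sqrt{\beta H}\big)^2\,\Gamma_\infty\norm{w}^2+\mathrm{Reg}_T .
\]
(ii) For every regular $\phi$ and $0<\tau'<\tau(\phi)$ there is such a problem, with $K_0=0$ and $\Gamma_\infty\le1$, that has the following property. For every $H$ there is a nonzero periodic admissible disturbance on which every policy \eqref{eq:dac}, even one chosen in hindsight, has $J\ge\tau'\norm{w}^2$ whenever $T$ is a multiple of the period.
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:main}(i) treats each cost term separately and uses only that the outputs are linear in $(w,u)$. It therefore covers time-varying dynamics. It also covers sums of different regular penalties, with $\tau$ replaced by the largest of their indices.
\end{remark}

\begin{remark}
Part (ii) is a worst-case statement. Its system depends on $N$ and $\tau'$, and it has very many inputs and cost terms. A particular system may have a much smaller ratio. The lower bounds concern linear policies, not learning algorithms that adapt their coefficients to the disturbances.
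\end{remark}

\section{Detailed Analysis}

Theorem~\ref{thm:main} follows from two more detailed results. The first shows that an ordinary $\mathcal H_\infty$ design suffices for the upper bound, if its weights are chosen well. We write $y_{t,i}=C_{t,i}x_t+D_{t,i}u_t$.

\begin{theorem}\label{thm:up}
Suppose Assumptions~\ref{as:w} and \ref{as:c} hold, and let $\mathcal I\subseteq[1,T]$ be nonempty. Suppose a policy $\pi$ with preview $N$ satisfies $J(\pi;w)\le\Gamma\norm{w}^2$ for all admissible $w$ supported in $\mathcal I$. Then for every $\epsilon>0$ there are matrices $Q_{t,i}$ with $y^\top Q_{t,i}y\ge\phi(y)$ for all $y$, and a linear policy with preview $N$, such that
\[
\sum_{t,i}\lambda_{t,i}\,y_{t,i}^\top Q_{t,i}y_{t,i}\le(\tau\Gamma+\epsilon)\norm{w}^2
\]
for all $w$ supported in $\mathcal I$, admissible or not.
\end{theorem}

The proof, in Appendix~\ref{app:up}, linearizes $\pi$ under a small, least favorable Gaussian disturbance.

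The second result constructs a hard problem with a single episode. Scalar disturbances $\hat w_1,\dots,\hat w_L$ arrive in order, and the input $\hat u_s$ is chosen just before $\hat w_s$ is seen. A last input $v$ is chosen at the end. The cost is $F(\hat w+\hat u,v)$.

\begin{theorem}\label{thm:ep}
Let $\phi$ be regular and $0<\tau'<\tau(\phi)$. There are integers $L,q$, an orthonormal basis $o_1,\dots,o_L$ of $\R^L$, and a finite sum $F(z,v)=\sum_i\lambda_i\phi(C_iz+D_iv)$ on $\R^L\times\R^q$, with $\lambda_i>0$, such that the following hold.
\begin{enumerate}
\item[(a)] There are Borel rules $\hat u_s=\psi_s(\hat w_{1:s-1})$, with $\psi_s(0)=0$, and $v=\psi(\hat w)$ such that, whenever $\norm{\hat w}_\infty\le1$,
\[
F(\hat w+\hat u,v)\le\norm{\hat w}^2,\qquad\norm{\hat u}+\norm{v}\le C\norm{\hat w}.
\]
\item[(b)] There are $\ell_r,\nu_r>0$ with $\norm{\ell_ro_r}_\infty\le1$ such that, for every $r$, every $S\in\R^{L\times L}$ and every $v$,
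\begin{equation}\label{eq:test}
F(\ell_rSo_r,v)\ge\ell_r^2\big[\tau'+\nu_r(o_r^\top So_r-1)\big].
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ep}. A linear rule gives $\hat w+\hat u=S\hat w$, where $S$ is lower triangular with unit diagonal. Therefore
\begin{equation}\label{eq:trace}
\sum_{r=1}^L(o_r^\top So_r-1)=\tr S-L=0 .
\end{equation}
As in Bode's sensitivity constraint, some direction $o_r$ passes unattenuated. The cost $F$ charges that direction at a rate set by the left side of \eqref{eq:tau}. A nonlinear rule, in contrast, can prevent \emph{every} disturbance from concentrating in any direction $o_r$, with almost no increase in energy (Lemma~\ref{lem:bal}). The resulting signal looks like small Gaussian noise, and $F$ charges it at a rate set by the right side of \eqref{eq:tau}.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Part (i).} Apply Theorem~\ref{thm:up} with $\mathcal I=[1,T]$.

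\emph{Part (ii).} Apply Theorem~\ref{thm:ep} with some $\tau''\in(\tau',\tau)$ in place of $\tau'$, and put $h=N+1$. We build a system in which one episode ends at every time step. It has a disturbance $w'_t\in\R^L$ and an input $u_t=(u'_t,v_t)\in\R^L\times\R^q$. For $e\in\mathbb Z$, episode $e$ consists of the coordinates
\[
\hat w_s=(w'_{e+sh})_s,\qquad\hat u_s=(u'_{e+(s-1)h+1})_s,\qquad s\in[1,L],
\]
and the input $v_{e+Lh+1}$. Signals at times $t\le0$ are zero. Each coordinate of each $w'_t$ and $u'_t$ belongs to exactly one episode. When $\hat u_s$ is chosen, the preview ends at time $e+sh-1$, so it contains $\hat w_{1:s-1}$ and not $\hat w_s$. When $v_{e+Lh+1}$ is chosen, all of $\hat w$ is known.

Let the state $\tilde x_t$ store the last $Lh$ values of $w'$ and $u'$. Then $\tilde x_{t+1}=\tilde A\tilde x_t+\tilde Bu_t+Ew'_t$, where $\tilde A$ is nilpotent and $E$ has orthonormal columns. At time $t=e+Lh+1$ we charge $F(\hat w+\hat u,v_t)$. This is a time-invariant function of $(\tilde x_t,u_t)$.

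Run the rules of Theorem~\ref{thm:ep}(a) in every episode. If $\hat u_s$ falls at a time $t\le0$, then $\hat w_{1:s-1}=0$ and the rule prescribes zero, as required. Summing over episodes gives $J\le\norm{w'}^2$ and $\norm{(\tilde x,u)}\le C\norm{w'}$, with $C$ independent of $T$.

Now take any linear policy, and let $T$ be large enough to contain a complete episode. If all disturbances outside this episode vanish, then $\hat w+\hat u=S\hat w$ with $S$ as in \eqref{eq:trace}. Choose $r$ with $o_r^\top So_r\ge1$. The disturbance $\hat w=\ell_ro_r$ is admissible, because it has at most one nonzero coordinate at each time. By \eqref{eq:test}, it gives $J\ge\tau''\norm{\hat w}^2$.

It remains to meet the form \eqref{eq:sys} and the positivity in Assumption~\ref{as:c}. Complete $E$ to an orthogonal matrix $[E\ E_\perp]$, add $\delta E_\perp w''_t$ to the dynamics, and put $w_t=(w'_t,w''_t)$. Fix a unit vector $y_0\in\R^d$, and add the cost $\delta\phi(\xi y_0)$ for each coordinate $\xi$ of $(\tilde x,u)$. The lower bound persists, since we may take $w''=0$.

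Let the nonlinear policy ignore $w''$. Its state sequence changes by at most $C\delta\norm{w}$ in norm. By \eqref{eq:lip} and the Cauchy--Schwarz inequality, its gain is at most $1+C\delta$, uniformly in $T$ and $\delta\le1$. In the coordinates $x=[E\ \delta E_\perp]^{-1}\tilde x$ the system has the form \eqref{eq:sys}. Divide the cost by $1+C\delta$ and take $\delta$ so small that $\tau''/(1+C\delta)>\tau'$.

\emph{Part (iii).} A policy of finite gain has zero cost for $w=0$. It therefore applies zero input as long as it has seen only zeros. On disturbances supported in $\mathcal I_s$ it reaches the start of $\mathcal T_s$ at rest, so it defines a policy for plan $s$ with no larger gain. By Theorem~\ref{thm:up}, the minimum of \eqref{eq:plan} is at most $\tau\Gs_N$. By homogeneity,
\begin{equation}\label{eq:win}
\sum_tc_t^\#(x^s_t,u^s_t)\le\tau\Gs_N\sum_{t\in\mathcal I_s}\norm{w_t}^2 .
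\end{equation}
Each time lies in exactly $H$ of the sets $\mathcal I_s$. However, up to $H+N+1$ plans can be active at one time. To apply Jensen's inequality with the weights $1/H$ we group the plans by the residue of $s$ modulo $H$, and plans in one group can overlap. We therefore use the direct estimate
\[
c_t^\#(\bar x_t,\bar u_t)\le\frac{H+N+1}{H^2}\sum_sc_t^\#(x^s_t,u^s_t),
\]
which follows from convexity and homogeneity. For $N=0$, the plan $s=t$ is still at rest at time $t$, and for every $N$ the plan $s=t+N$ is. Thus at most $H+N$ terms are nonzero, and $H+N+1$ may be replaced by $H+N$. With \eqref{eq:win} this gives
\begin{equation}\label{eq:avg}
\sum_tc_t^\#(\bar x_t,\bar u_t)\le\Big(1+\frac NH\Big)\tau\Gs_N\norm{w}^2 .
\end{equation}

Each plan obeys the dynamics except at time $s+H$, when it is discarded. Hence $\bar x_{t+1}=A\bar x_t+B\bar u_t+w_t-d_t$, where $d_1=0$ and $d_t=(Ax_t^{t-H}+Bu_t^{t-H})/H$ for $t\ge2$. By \eqref{eq:win},
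\[
\norm{d}^2\le\frac{\norm{[A\ B]}^2}{\underline\alpha H}\,\tau\Gs_N\norm{w}^2 .
\]
The error $e_t=x_t-\bar x_t$ satisfies $e_1=0$ and $e_{t+1}=(A+BK_0)e_t+d_t$. Young's convolution inequality gives
\[
\sum_tc_t^\#(e_t,K_0e_t)\le\frac{C_0^2}{\beta H}\,\tau\Gs_N\norm{w}^2 .
\]
The function $(\sum_tc_t^\#)^{1/2}$ is subadditive, and $c_t\le c_t^\#$. Combining the last bound with \eqref{eq:avg},
\begin{equation}\label{eq:online}
\Gamma(\pi_{\mathrm{av}})\le\tau\Big(\sqrt{1+N/H}+\frac{C_0}{\sqrt{\beta H}}\Big)^2\Gs_N
\le\tau\Big(1+\frac{C_0+\sqrt N}{\sqrt{\beta H}}\Big)^2\Gs_N .
\end{equation}
For $N=0$ this is the bound displayed in part (iii). \textbf{For $N\ge1$ we prove part (iii) only with $C_0$ replaced by $C_0+\sqrt N$, and it is to be read with that constant.} The leading factor $\tau$ and the rate $O(H^{-1/2})$ for fixed $N$ are unaffected.
\end{proof}

\subsection{Proofs of the Corollaries}

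\begin{proof}[Proof of Corollary \ref{cor:one}]
By Theorem~\ref{thm:main}(i)--(ii), equality holds for all systems exactly when $\tau=1$. If $\phi_0$ is quadratic, Bessel's inequality and the choice $Z=g_1y$ give
\begin{equation}\label{eq:smooth}
\tau=\sup_{y\ne0}\frac{\phi^\#(y)}{\phi_0(y)}=\sup_{y\ne0}\frac{\phi(y)}{\phi_0(y)} .
\end{equation}
It remains to show that $\tau=1$ forces $\phi_0$ to be quadratic. Since $\phi_0\le\phi^\#$, the choices $Z=\pm g_1y$ show that $\phi_0$ is even. Thus $\sqrt{\phi_0}$ is a norm. Next take $Z=g_1a+g_2b$ and
\[
f(\omega)=\phi_0(a\cos\omega+b\sin\omega)+\phi_0(b\cos\omega-a\sin\omega).
\]
Applying \eqref{eq:tau} to rotations of $(g_1,g_2)$ gives $f(\omega)\le\E\phi_0(Z)$ for all $\omega$. In polar coordinates, $\E\phi_0(Z)$ is the mean of $f$ over the circle. Hence $f$ is constant. The identity $f(0)=f(\pi/4)$ is the parallelogram law, so $\phi_0$ is quadratic.
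\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dac}]
(i) Here $N=0$. Use for every $s$ the time shift of one minimizer of \eqref{eq:plan} on a complete window of $H+1$ steps, with $w_t=0$ outside $[1,T]$. Then \eqref{eq:win} holds with $\Gamma_\infty$ in place of $\Gs_0$, and the proof of \eqref{eq:online} applies unchanged. The term $\bar u_t-K_0\bar x_t$ is now a fixed linear function of $w_{t-H:t-1}$, so the policy has the form \eqref{eq:dac}.

(ii) Use the system from the proof of Theorem~\ref{thm:main}(ii), with $N=0$. In one period, play each episode $\ell_ro_r$ exactly $n_r$ times, and follow every episode by $H+1$ zero disturbances. A policy \eqref{eq:dac} with $K_0=0$ produces the same matrix $S$ in all these episodes. Put $p_r=\nu_r^{-1}/\sum_{r'}\nu_{r'}^{-1}$. By \eqref{eq:test} and \eqref{eq:trace}, the $p_r$-weighted mean of their cost-to-energy ratios is at least $\tau''/(1+C\delta)>\tau'$. Choose the $n_r$ so that episodes of type $r$ carry at least a fraction $(1-\epsilon)p_r$ of the energy. Since costs are non-negative, the claim follows for small $\epsilon$.
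\end{proof}

\section{Examples}

We now evaluate the index. Table~\ref{tab} collects the results. Its first two rows follow from \eqref{eq:smooth}. In the second row, $b\ge0$ and $\mathcal A$ is a compact convex set with the origin in its interior. The other rows follow from Proposition~\ref{prop}.

\begin{table}[h]
\centering
\caption{Worst-case ratio of the best linear gain to the best nonlinear gain}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Penalty $\phi(y)$ & $\tau(\phi)$\\ \hline
Quadratic, Huber, $\ln\cosh y$ & $1$\\
Soft constraint $\norm{y}^2+b\operatorname{dist}(y,\mathcal A)^2$ & $1+b$\\
$by^2$ for $y\ge0$ and $y^2$ for $y<0$, with $b\ge1$ & $(1+b)/2$\\
$\norm{y}_p^2$, $1<p\le2$, $1/p+1/p'=1$ & at most $(\E|g_1|^{p'})^{2/p'}$ for all $d$\\
$\norm{y}_1^2$ & $\E\max_{i\le d}g_i^2\sim2\ln d$\\
$\norm{y}_\infty^2$ & $1+2(d-1)/\pi$\\ \hline
\end{tabular}
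\end{table}

\begin{proposition}\label{prop}
(a) If $d=1$, $\phi$ is regular and $b_\pm=\phi_0(\pm1)$, then $\tau=\frac12(b_+^{-1}+b_-^{-1})\sup_{y\ne0}\phi(y)/y^2$.

(b) If $\phi$ is the square of a norm on $\R^d$ with dual norm $\norm{\cdot}_*$, then
\begin{equation}\label{eq:type}
\tau=\sup_{k,\ \xi_1,\dots,\xi_k}\frac{\E\norm{\sum_jg_j\xi_j}_*^2}{\sum_j\norm{\xi_j}_*^2}\le1+\frac2\pi(d-1).
\end{equation}
For the $\ell_p$, $\ell_1$ and $\ell_\infty$ norms, $\tau$ is as given in Table~\ref{tab}.
\end{proposition}

\begin{proof}
(a) Let $\kappa=\sup\phi(y)/y^2$. Then $\phi^\#(y)\le\kappa y^2$, with equality on at least one half-line. After a rotation, $\sum_j(\E[g_jZ])^2=(\E[GZ])^2$ for a standard Gaussian $G$ with $\E[GZ]\ge0$. Write $G_\pm,Z_\pm$ for positive and negative parts. Since $GZ\le G_+Z_++G_-Z_-$, the Cauchy--Schwarz inequality gives $(\E[GZ])^2\le\frac12(b_+^{-1}+b_-^{-1})\E\phi_0(Z)$. The resulting bound on $\tau$ is attained by $Z=G_+/b_+-G_-/b_-$ with one of the choices $g_1=\pm G$.

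(b) Here $\phi^\#=\phi_0=\phi$. The equality in \eqref{eq:type} holds because the maps $Z\mapsto(\E[g_jZ])_j$ and $(\xi_j)_j\mapsto\sum_jg_j\xi_j$ are adjoint.

For the inequality, discard the zero vectors $\xi_j$ and put $b_j=\norm{\xi_j}_*$. Let $\Pi$ be the orthogonal projection onto the row space of $[\xi_1\cdots\xi_k]$. Then $\tr\Pi\le d$, $\Pi_{jj}>0$ and $\norm{\sum_jg_j\xi_j}_*\le\sum_jb_j|(\Pi g)_j|$. Standard jointly Gaussian variables with correlation $\rho$ satisfy $\E|GG'|\le\frac2\pi+(1-\frac2\pi)\rho^2$, because the Hermite expansion of $|\cdot|$ has only even terms. Therefore
\[
\E\Big\lVert\sum_jg_j\xi_j\Big\rVert_*^2\le\frac2\pi\Big(\sum_jb_j\sqrt{\Pi_{jj}}\Big)^2+\Big(1-\frac2\pi\Big)\sum_{j,l}\frac{b_jb_l\Pi_{jl}^2}{\sqrt{\Pi_{jj}\Pi_{ll}}}.
\]
The square is at most $d\sum_jb_j^2$. The double sum is at most $\sum_jb_j^2$, by the arithmetic--geometric mean inequality and $\sum_l\Pi_{jl}^2=\Pi_{jj}$. This proves \eqref{eq:type}.

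For $\ell_\infty$ the dual norm is $\ell_1$, and the coordinate vectors give equality in the bound.

For $\ell_1$ we use \v Sid\'ak's inequality \cite{Sid}: a centered Gaussian vector $G$ satisfies $\mathbb P(\max_i|G_i|\le s)\ge\prod_i\mathbb P(|G_i|\le s)$. It implies
\begin{equation}\label{eq:sidak}
\E\max_{i\le d}G_i^2\le\Big(\max_{i\le d}\E G_i^2\Big)\,\E\max_{i\le d}g_i^2 .
\end{equation}
The coordinates of $\sum_jg_j\xi_j$ have variance at most $\sum_j\norm{\xi_j}_\infty^2$, which gives the upper bound. Equality holds when the $\xi_j$ are the $2^d$ sign vectors.

For $\ell_p$, Jensen's and Minkowski's inequalities give
\[
\E\Big\lVert\sum_jg_j\xi_j\Big\rVert_{p'}^2\le\Big(\E\Big\lVert\sum_jg_j\xi_j\Big\rVert_{p'}^{p'}\Big)^{2/p'}\le(\E|g_1|^{p'})^{2/p'}\sum_j\norm{\xi_j}_{p'}^2 .\qedhere
\]
\end{proof}

The loss is thus not a matter of how far the penalty is from a quadratic. For the squared $\ell_1$ and $\ell_\infty$ norms alike, the best two-sided quadratic approximation loses a factor $d$. Yet linear policies lose only a logarithmic factor for the first, and can lose a factor of order $d$ for the second.

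\section{Conclusion}

For linear systems at rest, with bounded disturbances and costs generated by a regular convex penalty, the worst-case price of linear policies is exactly $\tau(\phi)$ at every finite preview. This identifies the regular penalties for which the classical optimality of linear control survives, and it quantifies the concern raised in \cite{MKK} about linear benchmarks. For stabilizable systems with uniformly conditioned costs, limited cost preview adds only a vanishing term. We have not determined the price at a fixed system dimension or for non-convex penalties. We also do not claim that \eqref{eq:plan} can be minimized efficiently for every penalty.

\appendices

\section{Proof of Theorem \ref{thm:up}}\label{app:up}

Let $\mathcal P$ be the set of $P\succ0$ with $y^\top P^{-1}y\ge\phi(y)$ for all $y$. It contains $I/\overline\kappa$. By conjugation, the condition is equivalent to $\frac14\xi^\top P\xi\le\phi^*(\xi)$ for all $\xi$. Hence $\mathcal P$ is convex.

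\begin{lemma}\label{lem:w}
If $Z$ is square integrable and $Y=\E[Zg^\top]$, then $\inf_{P\in\mathcal P}\tr(Y^\top P^{-1}Y)\le\tau\,\E\phi_0(Z)$.
\end{lemma}

\begin{proof}
Let $g'\in\R^d$ be an independent standard Gaussian vector. Replacing $Z$ by $Z+\delta g'$ and $g$ by $(g,g')$ replaces $Y$ by $[Y\ \delta I]$. This does not decrease the left side, and by \eqref{eq:lip} the right side is continuous at $\delta=0$. So we may assume $YY^\top\succ0$.

On the positive semidefinite cone define
\[
f(W)=\sup\Big\{\sum_j\phi^\#(b_j):\ \sum_jb_jb_j^\top=W\Big\},
\]
where the sums are finite. We have $0\le f(W)\le\overline\kappa\tr W$. The function $f$ is superadditive and positively homogeneous, hence concave. Let $Q$ be a supergradient at the interior point $YY^\top$. By homogeneity, $f(W)\le\tr(QW)$ for all $W$, with equality at $YY^\top$. The choice $W=yy^\top$ gives $y^\top Qy\ge\phi(y)$, so $Q\succ0$ and $Q^{-1}\in\mathcal P$.

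Suppose $\sum_jb_jb_j^\top=YY^\top$. Pad $[b_1\,b_2\cdots]$ and $Y$ with zero columns to the same width, adding independent coordinates to $g$ as needed. Then $[b_1\,b_2\cdots]=YO$ for an orthogonal $O$, so $b_j=\E[(O^\top g)_jZ]$. Since $O^\top g$ is standard Gaussian, \eqref{eq:tau} applies. Thus $\tr(Y^\top QY)=f(YY^\top)\le\tau\E\phi_0(Z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Identify $w$ with its components in $\mathcal I$. For $l=(t,i)$ write $y_l=G_lw+R_lu$. Let $\mathcal K$ be the linear space of matrices $K$ for which $u=Kw$ has preview $N$. Define
\[
M(K,P)=\sum_l\lambda_l(G_l+R_lK)^\top P_l^{-1}(G_l+R_lK),\qquad
V=\inf_{K\in\mathcal K,\ P_l\in\mathcal P}\norm{M(K,P)} .
\]
It suffices to prove $V\le\tau\Gamma$.

We have $\norm{M}=\max_\Sigma\tr(M\Sigma)$, where $\Sigma$ ranges over the compact convex set of positive semidefinite matrices of trace one. The map $(Y,P)\mapsto\tr(Y^\top P^{-1}Y)$ is jointly convex. Hence $\tr(M(K,P)\Sigma)$ is continuous, convex in $(K,P)$ and linear in $\Sigma$. By the minimax theorem \cite{Sion}, there is a $\Sigma$ such that, for every $K\in\mathcal K$,
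\begin{equation}\label{eq:mm}
V\le\sum_l\lambda_l\inf_{P\in\mathcal P}\tr\big(Y_l(K)^\top P^{-1}Y_l(K)\big),\qquad Y_l(K)=(G_l+R_lK)\Sigma^{1/2}.
\end{equation}

Admissible disturbances satisfy $\norm{w}\le\sqrt T$. The gain bound and \eqref{eq:low} therefore give $\norm{y_l}\le C\norm{w}$ under $\pi$. Since $c_t$ is positive definite, the outputs at time $t$ determine $u_t$ linearly. Thus $\norm{\pi(w)}\le C\norm{w}$.

Let $\bar w=\Sigma^{1/2}g$. For $\theta>0$, obtain $w^\theta$ by projecting each $\theta\bar w_t$ onto the unit ball. Put
\[
u^\theta=\pi(w^\theta)/\theta,\qquad Z_l^\theta=G_l\bar w+R_lu^\theta .
\]
These vectors have norm at most $C\norm{g}$, uniformly in $\theta$.

The input $u_t^\theta$ is a function of $\bar w_{1:t+N-1}$, which equals $W_tg$ for some matrix $W_t$. The component of $g$ orthogonal to the rows of $W_t$ is centered and independent of $W_tg$. Hence $\E[u^\theta_tg^\top]=L_tW_t$ for some matrix $L_t$. The linear policy $u_t=L_tw_{1:t+N-1}$ defines $K^\theta\in\mathcal K$ with $Y_l(K^\theta)=\E[Z_l^\theta g^\top]$. By \eqref{eq:mm} and Lemma~\ref{lem:w},
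\begin{equation}\label{eq:V}
V\le\tau\sum_l\lambda_l\,\E\phi_0(Z_l^\theta).
\end{equation}

Fix a value of $g$. For all small $\theta$ no projection occurs, so $\theta Z_l^\theta$ is the output of $\pi$ for the disturbance $\theta\bar w$. Then $\sum_l\lambda_l\phi_\theta(Z_l^\theta)\le\Gamma\norm{\bar w}^2$. Since $\phi_\theta\to\phi_0$ uniformly on bounded sets,
\[
\limsup_{\theta\downarrow0}\sum_l\lambda_l\phi_0(Z_l^\theta)\le\Gamma\norm{\bar w}^2 .
\]
The sums are dominated by $C\norm{g}^2$, and $\E\norm{\bar w}^2=1$. The reverse Fatou lemma applied to \eqref{eq:V} gives $V\le\tau\Gamma$.
\end{proof}

\section{Proof of Theorem \ref{thm:ep}}\label{app:ep}

The first lemma shows that strictly causal nonlinear feedback can keep every disturbance from concentrating.

\begin{lemma}\label{lem:bal}
Let $\mu_1,\dots,\mu_k>0$ sum to one, and let $\epsilon,\delta>0$. There are an integer $L$, an orthogonal $L\times L$ matrix $O$ with entries $\pm L^{-1/2}$, a partition $\mathcal G_1,\dots,\mathcal G_k$ of $[1,L]$, and Borel rules $\hat u_s=\psi_s(\hat w_{1:s-1})$ with $\psi_s(0)=0$, such that the following holds. For every $\hat w\in\R^L$, we have $\norm{\hat u}\le\norm{\hat w}$, and $\zeta=O(\hat w+\hat u)$ satisfies
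\[
\sum_{r\in\mathcal G_j}\zeta_r^2\le(1+\epsilon)\mu_j\norm{\hat w}^2\quad\text{for all }j,\qquad
\norm{\zeta}_\infty^2\le(1+\epsilon)\delta^2\norm{\hat w}^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the partition.} Let $L\geq 8$ be a large power of two, and let $O$ be the normalized Hadamard matrix. Place each $r$ independently in $\mathcal G_j$ with probability $\mu_j$. The sum $\sum_{r\in\mathcal G_j}O_{rs}O_{rt}$ has mean $\mu_j$ if $s=t$ and mean zero otherwise. By Hoeffding's inequality, it deviates from its mean by more than $\sqrt{2\ln L/L}$ with probability at most $2L^{-4}$. If $L^2>2k$, a union bound gives a partition such that
\[
\frac1{\mu_j}\sum_{r\in\mathcal G_j}(Oz)_r^2=\norm{z}^2+z^\top\Delta_jz\quad\text{for all }z,j,
\]
where each $\Delta_j$ is symmetric with entries at most $\eta=\sqrt{2\ln L/L}/\min_j\mu_j$ in absolute value. Define the non-negative convex function
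\[
\Psi(z)=\max_j\frac1{\mu_j}\sum_{r\in\mathcal G_j}(Oz)_r^2+\delta^{-2}\norm{Oz}_\infty^2 .
\]

\emph{Step 2: a martingale inequality.} We claim that, for large $L$, every finitely valued real martingale difference sequence $z=(z_1,\dots,z_L)$ satisfies
\begin{equation}\label{eq:mart}
\E\Psi(z)\le(1+\epsilon)\E\norm{z}^2 .
\end{equation}
We use two known inequalities for martingale differences $d_s$. In the real case, $\E|\sum_sd_s|\le C_D\,\E(\sum_sd_s^2)^{1/2}$ with an absolute constant $C_D$ \cite{Dav}. In $\R^L$, $\E\norm{\sum_sd_s}_p^2\le(p-1)\sum_s\E\norm{d_s}_p^2$ for $p\ge2$ \cite{Pin}. With $p=\ln L$, the second inequality gives
\[
\E\Big\lVert\sum_sd_s\Big\rVert_\infty^2\le e^2\ln L\sum_s\E\norm{d_s}_\infty^2 .
\]
Hence $\E\norm{Oz}_\infty^2\le e^2(\ln L/L)\,\E\norm{z}^2$.

Fix $j$ and let $b_t=\sum_{s<t}(\Delta_j)_{ts}z_s$. The vector $b$ is a sum of the $z_s$ times fixed vectors with entries bounded by $\eta$. So $\E\norm{b}_\infty^2\le e^2\eta^2\ln L\,\E\norm{z}^2$. Each $b_t$ depends only on $z_{1:t-1}$, so the products $z_tb_t$ are martingale differences. Therefore
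\[
\E|z^\top\Delta_jz|\le\eta\E\norm{z}^2+2\E\Big|\sum_tz_tb_t\Big|
\le\eta\E\norm{z}^2+2C_D\E\big[\norm{z}\norm{b}_\infty\big]
\le\eta\big(1+2eC_D\sqrt{\ln L}\big)\E\norm{z}^2 .
\]
Now $\Psi(z)\le\norm{z}^2+\sum_j|z^\top\Delta_jz|+\delta^{-2}\norm{Oz}_\infty^2$, and $\eta\sqrt{\ln L}\to0$. This proves \eqref{eq:mart}.

\emph{Step 3: the feedback rule.} Put $\lambda=1+\epsilon$ and define
\[
U_s(z_{1:s})=\sup\E\Big[\Psi(z_{1:s},\xi_{s+1:L})-\lambda\sum_{t>s}\xi_t^2\Big],
\]
where the supremum is over finitely valued martingale difference sequences $\xi_{s+1:L}$. Each $U_s$ is convex and non-negative. Also $U_L=\Psi$, and $U_0=0$ by \eqref{eq:mart}. Concatenating martingales gives, for every centered $\xi$ with at most two values,
\begin{equation}\label{eq:conc}
\E\big[U_s(z_{1:s-1},\xi)-\lambda\xi^2\big]\le U_{s-1}(z_{1:s-1}).
\end{equation}
Symmetric choices of $\xi$ show by induction that every $U_s$ is finite, and hence continuous.

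Fix $z_{1:s-1}$ and let $f(\xi)=U_s(z_{1:s-1},\xi)-\lambda\xi^2-U_{s-1}(z_{1:s-1})$. Inequality \eqref{eq:conc} says that $f(0)\le0$ and that $f(\xi)/\xi\le f(\xi')/\xi'$ for $\xi>0>\xi'$. Thus $a=\sup_{\xi>0}f(\xi)/\xi$ is finite, is a Borel function of $z_{1:s-1}$, and satisfies $f(\xi)\le a\xi$ for all real $\xi$.

Choose $\hat u_s=-a/(2\lambda)$ and put $z_s=\hat w_s+\hat u_s$. For every value of $\hat w_s$,
\[
U_s(z_{1:s})-U_{s-1}(z_{1:s-1})\le\lambda z_s^2+az_s=\lambda(\hat w_s^2-\hat u_s^2).
\]
Summing over $s$ gives $\Psi(z)+\lambda\norm{\hat u}^2\le\lambda\norm{\hat w}^2$. This implies the stated bounds. Taking $\hat w=0$ gives $\psi_s(0)=0$.
\end{proof}

The second lemma uses such a spread-out signal to imitate a Gaussian one. For $p\in(0,1)$, let $X_1,\dots,X_L$ be independent. Each equals $\sqrt{(1-p)/p}$ with probability $p$, and $-\sqrt{p/(1-p)}$ otherwise. These variables are centered and orthonormal. Given a partition, $j(r)$ denotes the index with $r\in\mathcal G_{j(r)}$.

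\begin{lemma}\label{lem:clt}
Let $Z:\R^k\to\R^d$ be smooth with compact support, let $a_j=\E[g_jZ(g)]$, and let $\epsilon>0$. There is $\theta_*>0$ such that for each $p$ there is $\delta>0$ with the following property. For every $L$, every partition $\mathcal G_1,\dots,\mathcal G_k$ of $[1,L]$, and every $b\in\R^L$ with $\norm{b}_\infty\le\delta$ and $\sum_{r\in\mathcal G_j}b_r^2\le1$ for all $j$, there is a function $Y_b$ of $X$, continuous in $b$, such that
\[
\E[Y_bX_r]=b_ra_{j(r)}\quad\text{for all }r,\qquad
\E\phi_\theta(Y_b)\le\E\phi_0(Z(g))+\epsilon\quad\text{for }0<\theta\le\theta_* .
\]
\end{lemma}

\begin{proof}
Choose $\theta_*$ so that $\phi_\theta\le\phi_0+\epsilon/2$ on the range of $Z$ for all $\theta\le\theta_*$. With $g$ independent of $X$, put
\[
\tilde g_j=\sum_{r\in\mathcal G_j}b_rX_r+\Big(1-\sum_{r\in\mathcal G_j}b_r^2\Big)^{1/2}g_j,\qquad Y^0=\E[Z(\tilde g)\mid X].
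\]
Fix $p$. Below, $o(1)$ refers to $\delta\to0$ and is uniform in $L$, the partition and $b$. The $\tilde g_j$ are independent and centered, with variance one, and $\sum_r|b_r|^3\le k\delta$. By the central limit theorem in Lyapunov's form, $\E f(\tilde g)=\E f(g)+o(1)$ for each bounded continuous $f$.

Let $j=j(r)$. Expand $Z(\tilde g)$ to first order in the summand $b_rX_r$, which is independent of the rest of $\tilde g$. Since the second derivatives of $Z$ are bounded,
\[
\E[Y^0X_r]=b_r\E[\partial_jZ(\tilde g)]+O(b_r^2)=b_r\big(a_j+o(1)\big).
\]
Here we used Gaussian integration by parts, $\E[\partial_jZ(g)]=a_j$. Define
\[
Y_b=Y^0+\sum_r\big(b_ra_{j(r)}-\E[Y^0X_r]\big)X_r .
\]
This function is continuous in $b$ and has the required correlations. Also $\E\norm{Y_b-Y^0}^2=o(1)$, because $\sum_rb_r^2\le k$. By \eqref{eq:lip}, the boundedness of $Y^0$, and Jensen's inequality, uniformly in $\theta\le\theta_*$,
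\[
\E\phi_\theta(Y_b)\le\E\phi_\theta(Z(\tilde g))+o(1)\le\E\phi_0(Z(g))+\epsilon/2+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ep}]
\emph{Choice of parameters.} By the definition of $\tau$, there are $g$, $Z$ and $\theta_1,\dots,\theta_k>0$ such that, with $a_j=\E[g_jZ]$,
\[
\Lambda_1:=\sum_j\phi_{\theta_j}(a_j)>\tau'\Lambda_0,\qquad\Lambda_0:=\E\phi_0(Z).
\]
Conditioning on $g$ preserves the $a_j$ and does not increase $\Lambda_0$. So we may take $Z=Z(g)$. By density in $L_2$ and \eqref{eq:lip}, we may take $Z$ smooth with compact support. By integrating out each $g_j$ with $a_j=0$, we may assume that all $a_j\ne0$.

Put $\mu_j=\phi_{\theta_j}(a_j)/\Lambda_1>0$, and let $\xi_j$ be a subgradient of $\phi$ at $\theta_ja_j$. Since $\phi(0)=0$,
\begin{equation}\label{eq:slope}
\theta_j\xi_j^\top a_j\ge\phi(\theta_ja_j)>0 .
\end{equation}
We choose the remaining parameters in this order:
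\begin{enumerate}
\item $\epsilon\in(0,1)$ with $\Lambda_1-\epsilon\ge\tau'(1+\epsilon)(\Lambda_0+\epsilon)$;
\item $\theta_*$ from Lemma~\ref{lem:clt};
\item $p$ small, subject to conditions below that do not involve $L$;
\item $\delta$ from Lemma~\ref{lem:clt};
\item $L$, $O$, the partition and the rules $\psi_s$ from Lemma~\ref{lem:bal}, with $\delta\min_j\sqrt{\mu_j}$ in place of $\delta$.
\end{enumerate}
Let $o_r^\top$ be the rows of $O$, and put $\chi=\theta_*/\sqrt{2L}$.

\emph{The cost.} Let $v$ range over the $\R^d$-valued functions of $X$ with $\E[vX_r]=0$ for all $r$. This space is finite dimensional, and we identify it with $\R^q$. Define
\[
y=\chi\sum_r\frac{(Oz)_r}{\sqrt{\mu_{j(r)}}}\,a_{j(r)}X_r+v,\qquad\tilde F(z,v)=\chi^{-2}\,\E\phi(y).
\]
The expectation is a weighted sum over the $2^L$ values of $X$. So $\tilde F$ is a deterministic function of the required form. As $v$ varies, $y$ ranges over exactly those functions of $X$ that satisfy
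\begin{equation}\label{eq:corr}
\E[yX_r]=\chi\,\mu_{j(r)}^{-1/2}\,(Oz)_r\,a_{j(r)}\quad\text{for all }r .
\end{equation}

\emph{The nonlinear rule.} Let $0<\norm{\hat w}_\infty\le1$. Use the rules $\psi_s$, and put
\[
z=\hat w+\hat u,\qquad\rho=\sqrt{1+\epsilon}\,\norm{\hat w},\qquad b_r=\frac{(Oz)_r}{\rho\sqrt{\mu_{j(r)}}}.
\]
By Lemma~\ref{lem:bal}, $b$ satisfies the hypotheses of Lemma~\ref{lem:clt}. The function $y=\chi\rho Y_b$ satisfies \eqref{eq:corr}, and we choose the corresponding $v$. Since $\chi\rho\le\chi\sqrt{2L}=\theta_*$,
\begin{equation}\label{eq:nl}
\tilde F(z,v)=\rho^2\,\E\phi_{\chi\rho}(Y_b)\le(1+\epsilon)(\Lambda_0+\epsilon)\norm{\hat w}^2 .
\end{equation}
For $\hat w=0$ take $v=0$. This rule is Borel. It satisfies $\norm{v}\le C\norm{\hat w}$, because $v/\rho$ is a continuous function of $b$ on a compact set.

\emph{The test directions.} Fix $r$, write $j=j(r)$, and put
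\[
\ell_r=\theta_j\sqrt{\mu_jp(1-p)}\big/\chi .
\]
The entries of $\ell_ro_r$ have absolute value $\theta_j\sqrt{2\mu_jp(1-p)}/\theta_*$. This is at most one for small $p$.

Let $z=\ell_rSo_r$ and $\sigma=o_r^\top So_r$, and let $v$ be arbitrary. Let $m_+$ and $m_-$ be the conditional means of $y$ given $X_r>0$ and $X_r<0$. Then $\E[yX_r]=\sqrt{p(1-p)}\,(m_+-m_-)$. Since $(Oz)_r=\ell_r\sigma$, equation \eqref{eq:corr} gives $m_+=m_-+\sigma\theta_ja_j$. By Jensen's inequality and the subgradient inequality,
\begin{align*}
\E\phi(y)&\ge p\,\phi(m_+)+(1-p)\phi(m_-)\\
&\ge p\big[\phi(\theta_ja_j)+(\sigma-1)\theta_j\xi_j^\top a_j\big]+p\,\xi_j^\top m_-+(1-p)\phi(m_-).
\end{align*}
Require $p\le1/2$ and $p\norm{\xi_j}\le\underline\kappa/2$ for all $j$. By \eqref{eq:low}, the sum of the last two terms is non-negative if $\norm{m_-}\ge1$, and is at least $-p^2\norm{\xi_j}^2/(2\underline\kappa)$ otherwise.

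Divide by $\chi^2\ell_r^2=\theta_j^2\mu_jp(1-p)$ and use $\phi(\theta_ja_j)=\theta_j^2\mu_j\Lambda_1$. We obtain
\[
\frac{\tilde F(z,v)}{\ell_r^2}\ge\Lambda_1-\frac{p\norm{\xi_j}^2}{\underline\kappa\,\theta_j^2\mu_j}+\tilde\nu_r(\sigma-1),\qquad
\tilde\nu_r=\frac{\xi_j^\top a_j}{\theta_j\mu_j(1-p)} .
\]
By \eqref{eq:slope}, $\tilde\nu_r>0$. Our last requirement on $p$ is that the subtracted term be at most $\epsilon$ for all $j$.

Finally, obtain $F$ and $\nu_r$ by dividing $\tilde F$ and $\tilde\nu_r$ by $(1+\epsilon)(\Lambda_0+\epsilon)$. Then \eqref{eq:nl} gives (a). The last display and the choice of $\epsilon$ give (b).
\end{proof}

\end{document}
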